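# Joint Resource Optimization for Split Federated Learning in Time Polylogarithmic in $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), the energy and latency of a round depend on each client's cut layer, GPU frequencies and transmit powers. For $N$ clients and $L$ cut layers, Wei and Chen approximate the optimal weighted cost within a factor $1+\epsilon$ by solving $O(NL/\epsilon^2)$ convex subproblems, assuming bounded search ranges. We obtain the same guarantee deterministically in time $\tilde O(\min\{N^2L^4,\,NL/\epsilon\})$, with no assumption on the ranges. Here $\tilde O$ hides a polynomial in $\log(NL/\epsilon)$ and in the bit length of one input number. This nonconvex mixed-integer problem is therefore solvable in time polynomial in the number of digits of accuracy. A randomized variant takes time $\tilde O(NL+L/\epsilon^3)$. For model splitting with fixed resources, we reduce the cost of exact optimization from $O(N^2L^2)$ to $O(NL\log(NL))$ and prove an $\Omega(NL\log N)$ lower bound.

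## I. Introduction

Split federated learning [2] lets small devices train a large network with the help of a server. Each client runs the layers up to its cut layer, and the server runs the rest. The two exchange activations and gradients in every round.

A round waits twice for its slowest client, once before the server computes and once afterwards. The other clients can save energy by computing and transmitting more slowly. Their slack depends on all the cut layers, so the $L^N$ possible splits must be optimized together with the continuous resources.

Wei and Chen [1] reduced this problem to a nonconvex master problem in the two synchronization times. Their grid search gives a $(1+\epsilon)$-approximation in time $O((NL/\epsilon^2)\log(1/\eta))$, where $\eta$ is the accuracy of an inner solver [1, Theorems 3 and 4]. With fixed resources, they find an optimal split in time $O(N^2L^2)$. We know of no better bounds for either problem.

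The grid search has two limitations. Its cost is exponential in the number of digits of accuracy. It also grows with the area of the search region, which can be exponential in the input length. This raises two questions.

- **Q1:** Can the joint problem be solved in time polynomial in the input length and $\log(1/\epsilon)$?
- **Q2:** Can the factor $1/\epsilon^2$ be reduced while the time stays nearly linear in $NL$?

Our contributions answer both positively.

- We compute a $(1+\epsilon)$-approximate joint solution deterministically in time $\tilde O(N^2L^4)$. This improves the dependence on $\epsilon$ exponentially (Theorem 2).
- We give a second deterministic algorithm with time $\tilde O(NL/\epsilon)$ (Theorem 3).
- We give a randomized algorithm with time $\tilde O(NL+L/\epsilon^3)$, which is nearly linear for every $\epsilon\ge N^{-1/3}$ (Theorem 4).
- We solve the model-splitting problem exactly in $O(NL\log(NL))$ operations. This is optimal for algebraic computation trees when $2\le L\le N^{O(1)}$ (Theorem 1).

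Section II discusses earlier work. Sections III and IV define the model and the problem. Section V treats fixed resources, and Section VI treats the joint problem. Section VII compares the bounds, and Section VIII concludes.

## II. Related Work

**Resource management in SFL.** ESFL [3] chooses cut layers and server resources to reduce latency. ASFL [4] and Zhao et al. [5] adapt cut layers online. Ganian et al. [6] prove hardness and approximation results for helper assignment and scheduling with predetermined cuts. These works have different objectives from ours. Our model, the master problem, and the rounding of synchronization times up to a grid all come from [1].

**Sums of minima of convex functions.** Minimizing such a sum is NP-hard in unrestricted dimension [7]–[9]. In the plane, Liu and Jiang [7] minimize a sum of truncated convex functions by walking along the truncation boundaries and solving one convex problem per region. They need routines for intersecting boundaries and minimizing the current sum. For quadratics they obtain time $O(n^2\log n)$ by maintaining summed coefficients.

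Algorithm 2 adopts their traversal. In SFL, however, the boundaries are transcendental curves between implicitly defined functions, and they may touch or coincide. We supply both routines for a polynomial surrogate whose error is exponentially small in its size. Vigneron [10] gives an approximation scheme for sums of algebraic functions, with time polynomial in $1/\epsilon$.

**Other techniques.** Problems with one general objective and several bottleneck objectives are studied in [11]. Algorithm 1 adapts the classical sweep for the deepest point among rectangles [12]. Polynomial approximation on geometric meshes is standard in numerical analysis [13]. Algorithm 4 uses importance sampling in the manner of [14].

## III. System Model

### A. Stages of SFL

We use the model of [1]. Client $i\in\{1,\dots,N\}$ selects a cut $\ell\in\{1,\dots,L\}$. Its round has five stages, with durations $s_{i,1},\dots,s_{i,5}$:

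1. client forward pass;
2. uplink transmission;
3. server computation;
4. downlink transmission;
5. client backward pass.

A computing stage with $w$ cycles and frequency $f\in[f^{\min},f^{\max}]$ lasts $w/f$. A transmission with $d$ bits per hertz, noise-to-gain ratio $\nu$ and power $P\in[P^{\min},P^{\max}]$ lasts $d/r$, where $r=\log_2(1+P/\nu)$. Each duration thus has an admissible interval.

### B. Latency and Energy

The latency of a round is
$$\max_i(s_{i,1}+s_{i,2})+\sum_i s_{i,3}+\max_i(s_{i,4}+s_{i,5}).$$
With chip coefficient $G$, the energy of a stage of duration $s$ is
$$
\Psi_{i,j}^{(\ell)}(s)=\begin{cases}Gw^3/s^2,& j\in\{1,3,5\},\\ \nu s\,(2^{d/s}-1),& j\in\{2,4\}.\end{cases}
$$
All parameters may depend on $(i,j,\ell)$. The server stage may be empty, in which case its duration and energy are zero.

## IV. Problem Formulation

We keep the problem labels of [1] and write $x,y$ for the synchronization times $T_1,T_2$. For a weight $\lambda>0$, the joint problem is
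$$
\begin{aligned}
\mathbf{P2}:\quad\min\ &\sum_{i}\sum_{j}\Psi_{i,j}^{(\ell_i)}(s_{i,j})+\lambda\Big(x+y+\sum_i s_{i,3}\Big)\\
\text{s.t. }& s_{i,1}+s_{i,2}\le x,\qquad s_{i,4}+s_{i,5}\le y\qquad\text{for all } i.
\end{aligned}
$$
The minimum is over $x$, $y$, the cuts $\ell_i$ and admissible durations. Let $J^*$ be the optimal value. An *$\epsilon$-solution* is a choice of cuts and admissible frequencies and powers with cost at most $(1+\epsilon)J^*$.

### A. Problem Transformation

With $\min\emptyset=+\infty$ and all durations admissible, define
$$
\begin{aligned}
A_{i\ell}(x)&=\min_{s+t\le x}\big[\Psi_{i,1}^{(\ell)}(s)+\Psi_{i,2}^{(\ell)}(t)\big]+\min_s\big[\Psi_{i,3}^{(\ell)}(s)+\lambda s\big],\\
B_{i\ell}(y)&=\min_{s+t\le y}\big[\Psi_{i,5}^{(\ell)}(s)+\Psi_{i,4}^{(\ell)}(t)\big].
\end{aligned}
$$
These *phase costs* are nonnegative, convex and nonincreasing. Each is infinite exactly below a feasibility threshold. For fixed $(x,y)$ the clients are independent. Hence $J^*=\min J$ [1, Theorem 2], where
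$$
J(x,y)=\lambda(x+y)+\sum_iV_i(x,y),\qquad V_i(x,y)=\min_\ell\big[A_{i\ell}(x)+B_{i\ell}(y)\big].
$$
Fix a minimizer $(x^*,y^*)$. By monotonicity,
$$
J(x^*+u,\,y^*+v)\le J^*+\lambda(u+v)\qquad(u,v\ge0).\tag{1}
$$

### B. Input Size and Precision

The parameters of the nonempty stages and $\lambda$ are positive rationals with numerators and denominators at most $2^\beta$, where $\beta\ge1$. We may assume that $\epsilon\le1/2$ is a power of two. Put
$$H=\beta+\lceil\log_2(NL/\epsilon)\rceil,\qquad \tilde O(T)=T\cdot H^{O(1)}.$$
Section VI counts bit operations on a random-access machine.

Every admissible $r$ lies between $2^{-O(\beta)}$ and $2\beta+1$. On the admissible intervals, the quantities $s$, $\Psi$, $|\Psi'|$ and $\Psi''$ of a nonempty stage therefore lie between $2^{-O(\beta)}$ and $2^{O(\beta)}$. It follows that $J^*\ge2^{-O(\beta)}$. Each phase cost is $2^{O(\beta)}$-Lipschitz where it is finite, and constant beyond a common integer $\bar T=2^{O(\beta)}$.

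We first make the thresholds rational. The duration $d/r$ and the energy $\nu d(2^r-1)/r$ have logarithmic derivatives in $r$ of absolute value at most $\max\{1,1/r\}$. Round both limits of every $r$ down to a sufficiently fine dyadic grid, using $O(H)$ bits. Clipping the rates transfers solutions between the original and rounded instances, and changes each duration and energy by a factor within $e^{\pm\epsilon/40}$.

Until Section VI-E we work with the rounded instance. For a rational argument, each minimization in a phase cost reduces to a convex problem on a rational interval. Its value, and feasible durations attaining that value within $2^{-k}$, can be computed in time $(H+k)^{O(1)}$.

Finally, set $\delta=2^{-CH}$ for a large absolute constant $C$. The errors of size $(NLH/\epsilon)^{O(1)}\delta$ that arise below are then at most $\epsilon J^*/1000$. We call them *negligible*.

## V. Special Case: Model Splitting with Fixed Resources

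### A. Formulation

With fixed resources, cut $\ell$ of client $i$ has two phase durations $a_{i\ell},b_{i\ell}\ge0$. It also has a cost $c_{i\ell}\ge0$, equal to its energy plus $\lambda$ times its server time. The problem is
$$
\mathbf{P3}:\quad\min_{\ell_1,\dots,\ell_N}\ \sum_ic_{i\ell_i}+\lambda\max_ia_{i\ell_i}+\lambda\max_ib_{i\ell_i}.
$$

### B. Solution Approach

The algorithm of [1] makes one sweep for each candidate $y$. We handle all candidates in a single sweep. Let $c_\infty$ exceed the cost of every split.

**Algorithm 1: Model splitting by one sweep**

1. Set $v_i(y)=c_\infty$ for every client $i$ and every $y$ among the values $b_{i'\ell}$. Store $\lambda y+\sum_iv_i(y)$ in a segment tree supporting range addition and global minimum.
2. Process the pairs $(i,\ell)$ by increasing $a_{i\ell}$. Replace $v_i(y)$ by $\min\{v_i(y),c_{i\ell}\}$ for $y\ge b_{i\ell}$. Record $\lambda a_{i\ell}$ plus the tree minimum, together with $x=a_{i\ell}$ and the minimizing $y$.
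3. At the best recorded $(x,y)$, give each client its cheapest cut with $a_{i\ell}\le x$ and $b_{i\ell}\le y$.

**Theorem 1 (Complexity of Model Splitting).** *Algorithm 1 solves* **P3** *in $O(NL\log(NL))$ operations. For $L\ge2$, every algebraic computation tree that computes the optimum from arbitrary tables $(a,b,c)$ has depth $\Omega(NL\log N)$.*

*Proof.* *1) Optimality.* Every recorded value below $c_\infty$ is at least the cost of the split that Step 3 would select there. Let $(x,y)$ be the two maxima of an optimal split. Once all pairs with $a_{i\ell}\le x$ have been processed, the leaf $y$ gives a value no larger than the optimum.

*2) Running time.* Store the steps of each nonincreasing function $v_i$ in a balanced search tree. An update affects consecutive steps, erases all of them except possibly the first, and creates at most one step. At most $N+NL$ steps ever exist, so at most $3NL$ are affected in total. Each costs one range addition and $O(1)$ search-tree operations.

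*3) Lower bound.* Take $\lambda=1$, $b_{i\ell}=0$, $c_{i\ell}=L-\ell$ and $0=a_{i1}\le a_{i2}\le\dots\le a_{iL}$. Let $t_1\le\dots\le t_n$ be the $n=N(L-1)$ free inputs in sorted order. The optimum is
$$\min_{x\ge0}\big(x+n-|\{k:t_k\le x\}|\big).$$
It is at least $n$ exactly when $t_k\ge k$ for all $k$.

With $O(n)$ further operations, a tree can test this inequality, the order within each client, and $\sum_kt_k=n(n+1)/2$. The accepted inputs have $t_k=k$, so they form a finite set. This set has at least $(N!)^{L-1}$ points, since each $\ell\ge2$ can receive its own block of $N$ consecutive integers in any order. By Ben-Or's theorem [15], deciding a subset of $\mathbb R^n$ with $m$ components requires depth $\Omega(\log m)-O(n)$. ∎

## VI. Joint Model Splitting and Resource Allocation

Each algorithm below finds a rational pair $(x,y)$ with
$$J(x,y)\le(1+\epsilon/3)J^*.\tag{2}$$
Section VI-E converts such a pair into an $\epsilon$-solution in time $\tilde O(NL)$. We use three published results.

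**Fact 1 (Planar cylindrical decomposition [16]).** Let $Q,Q'\in\mathbb Q[x,y]$ be nonzero, with degree at most $D$ and coefficient length at most $\tau$. In time $(D\tau)^{O(1)}$ one can compute $D^{O(1)}$ real algebraic *critical abscissae* with the following property. Over each open interval they delimit, the zero set of $QQ'$ consists of at most $2D$ disjoint graphs of continuous functions. Both polynomials have constant sign on each graph and each remaining band, and these signs are computed too. Real roots of univariate rational polynomials can be isolated, refined and compared in polynomial time.

**Fact 2 (Uniform finiteness [17], [18]).** Consider the subsets of $\mathbb R$ defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ as its real parameters vary. Their numbers of connected components are bounded by a constant.

**Fact 3 (Davenport–Schinzel sequences [19]).** Fix $q$. A sequence on $n$ symbols with distinct adjacent terms and no alternating subsequence of length $q$ on two symbols has length $O(n\log(2n))$.

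### A. Polynomial Surrogates of the Phase Costs

**Lemma 1 (Surrogates).** *For each phase cost $F$, one can compute in time $\tilde O(1)$ a function $\tilde F$ that is infinite exactly where $F$ is and satisfies $|\tilde F-F|\le\delta$ elsewhere. It consists of $\tilde O(1)$ polynomials of degree $O(H)$ on half-open rational intervals. Its coefficients are dyadic rationals with $\tilde O(1)$ bits.*

*Proof.* The server term is a constant, so it suffices to analyze
$$F(x)=\min\{\varphi(s)+\psi(t):\ s+t\le x,\ s\in[s^-,s^+],\ t\in[t^-,t^+]\},$$
where $a=Gw^3$, $c=d\ln2$, and
$$\varphi(s)=\frac a{s^2},\qquad \psi(t)=\nu t(e^{c/t}-1)=\nu c\int_0^1e^{cv/t}\,dv.$$
We have $-\psi'(t)=\nu g(c/t)$, with
$$g(z)=z^2\int_0^1ve^{zv}\,dv,\qquad g'(z)=ze^z.$$
In particular, $zg'(z)\ge2g(z)$ for $z>0$.

*1) Three regimes.* For $p\ge0$, let $s(p)$ and $t(p)$ minimize $\varphi(s)+ps$ and $\psi(t)+pt$ on their intervals. Both are continuous and nonincreasing in $p$. The pair is optimal for $x=s(p)+t(p)$, and this sum ranges over $[s^-+t^-,\,s^++t^+]$. Beyond that interval $F$ is constant.

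A duration reaches or leaves a limit only at the four prices $-\varphi'(s^\pm)$ and $-\psi'(t^\pm)$. The interval therefore splits into at most three *regimes*. In the interior of each, either one duration is fixed at a limit or both are strictly between their limits.

*2) Holomorphic extension.* Let $Z=O(\beta)$ be a positive integer with $Z\ge c/t^-$, and put $\rho=1/(1000Z)$. Let $x_0$ be interior to a regime with left end $\xi$. We claim that the restriction of $F$ to this regime extends holomorphically to the disc
$$|x-x_0|<R,\qquad R=\rho(x_0-\xi)/3,\tag{3}$$
with modulus at most $2F(x_0)$.

Suppose that one duration is fixed. The other is $u=x-\text{const}$, and its value $u_0$ at $x_0$ is at least $x_0-\xi$. On the disc, $|u/u_0-1|\le\rho/3$. If $u$ is the transmission time, then also $|c/u-c/u_0|\le Z\rho=10^{-3}$. The formulas for $\varphi$ and $\psi$ give the claim.

Suppose that both durations are interior. Then $\varphi'(s)=\psi'(t)$. With $z=c/t$, this gives
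$$s=S(z):=\Big(\frac{2a}{\nu g(z)}\Big)^{1/3},\qquad x=X(z):=\frac cz+S(z).$$
Let $z_0\le Z$ correspond to $x_0$, and consider the complex disc $\mathcal D=\{|z-z_0|\le\rho z_0\}$.

On $\mathcal D$, the numbers $z/z_0$ and $e^{(z-z_0)v}$, for $0\le v\le1$, are within $0.0011$ of $1$. Thus $g(z)/g(z_0)$ and $g'(z)/g'(z_0)$ are within $0.004$ of $1$, and $S$ is holomorphic. Both terms of
$$-X'(z)=\frac c{z^2}+\frac{S(z)g'(z)}{3g(z)}$$
are positive at $z_0$ and change by less than $2\%$ on $\mathcal D$. Consequently,
$$\Big|\frac{X'(z)}{X'(z_0)}-1\Big|\le\frac12,\qquad z_0|X'(z_0)|\ge\frac c{z_0}+\frac23S(z_0)\ge\frac23x_0.$$

For $|x-x_0|\le\rho x_0/3$, the map $z\mapsto z-(X(z)-x)/X'(z_0)$ is a $\tfrac12$-contraction on $\mathcal D$. It moves $z_0$ by at most $\rho z_0/2$, so it maps $\mathcal D$ into itself. Its iterates from $z_0$ converge uniformly to a holomorphic function $z(x)$ with $X(z(x))=x$, and $z(x)$ is real for real $x$.

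Since $X$ is strictly decreasing on $(0,\infty)$, the function $\varphi(S(z(x)))+\psi(c/z(x))$ agrees with $F$ on the regime. The estimates above bound its modulus by $2F(x_0)$. This proves the claim.

*3) Interpolation.* Choose a dyadic $\mu=2^{-O(H)}$ such that $F$ varies by at most $\delta/4$ on feasible intervals of length $12\mu$. The functions $s(p)$ and $t(p)$ are $2^{O(\beta)}$-Lipschitz, so bisection approximates the regime ends to $O(H)$ bits in time $\tilde O(1)$.

For a regime $[\xi,\xi']$, compute rationals $u\in[\xi+\mu,\xi+2\mu]$ and $u'\in[\xi'-2\mu,\xi'-\mu]$. If $u<u'$, divide $[u,u')$ at the points
$$u_k=u-\mu+\mu(1+\rho/24)^k,\qquad k\ge0.$$
This gives $O(H^2)$ pieces. The piece starting at $u_k$ has length at most $R/8$, where $R$ is the radius (3) at $x_0=u_k$.

On each piece, interpolate $F$ at $D+1$ equally spaced nodes. By Cauchy's estimate and the Lagrange remainder formula, the error is at most
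$$2F(u_k)\Big(\frac{R/8}{7R/8}\Big)^{D+1}\le\delta/4$$
for some $D=O(H)$. The Lebesgue constant of these nodes is at most $2^D$, so node values accurate to $2^{-D}\delta/4$ add at most $\delta/4$. Rounding the coefficients to $O(H^2)$ binary places adds at most $\delta/4$ on $[0,\bar T]$.

The uncovered parts of the regimes have total length at most $12\mu$. On these parts, and on the final ray, constants approximate $F$ within $\delta$. ∎

Because the coefficients are dyadic, a sum of $2^{O(H)}$ surrogate polynomials still has $\tilde O(1)$ bits.

### B. Global Optimization to High Precision

For a split $\sigma\in\{1,\dots,L\}^N$, the optimal cost is
$$
\Phi(\sigma)=\min_x\Big[\lambda x+\sum_iA_{i\sigma_i}(x)\Big]+\min_y\Big[\lambda y+\sum_iB_{i\sigma_i}(y)\Big].
$$
We first show how to re-solve this convex problem quickly when one client changes its cut.

**Lemma 2 (Dynamic Resource Allocation).** *After $\tilde O(NL)$ initialization, each of the following takes time $\tilde O(1)$:*

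- *changing one entry of $\sigma$;*
- *estimating $\Phi(\sigma)$ within $O(NH\delta)$ and returning a pair $(x,y)$ at which $\sigma$ costs at most $\Phi(\sigma)+O(NH\delta)$.*

*Proof.* We treat $h(x)=\lambda x+\sum_iA_{i\sigma_i}(x)$. The other variable is handled identically.

Build a segment tree on the endpoints of the pieces of all $\tilde A_{i\ell}$. Each node stores a polynomial. Inserting or removing one surrogate takes $\tilde O(1)$ range additions. Summing along a root-to-leaf path evaluates $h$ within $N\delta$. A search tree maintains the largest feasibility threshold $\theta$ of the selected cuts.

Run ternary search on $[\theta,\bar T]$. Let $u<v$ trisect the current interval. If the estimate at $u$ is at most the estimate at $v$, then $h(u)\le h(v)+2N\delta$. Convexity gives $h\ge h(v)-2N\delta$ on the last third, so discarding that third raises the minimum by at most $2N\delta$. The other case is symmetric. After $O(H)$ steps, $h$ varies by at most $\delta$ on the remaining interval. ∎

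Let $\sigma_i(x,y)$ minimize $\tilde A_{i\ell}(x)+\tilde B_{i\ell}(y)$ over $\ell$. Ties, including ties at infinity, go to the smaller index. For each client $i$ and each pair $\ell<\ell'$, list the following *test polynomials*:

- $x-u$ and $y-v$, for the piece endpoints $u$ of $\tilde A_{i\ell},\tilde A_{i\ell'}$ and $v$ of $\tilde B_{i\ell},\tilde B_{i\ell'}$;
- every nonzero polynomial obtained from $\tilde A_{i\ell}(x)+\tilde B_{i\ell}(y)-\tilde A_{i\ell'}(x)-\tilde B_{i\ell'}(y)$ by choosing one piece of each function.

The signs of these $\tilde O(1)$ polynomials determine which of $\ell,\ell'$ is preferred. Let $\mathcal Q$ be the list of all test polynomials, with repetitions, together with the polynomial $y$. Its length is $\tilde O(NL^2)$.

Applying Fact 1 to $(Q,Q)$ gives $\tilde O(1)$ graphs over open intervals, which we call the *arcs* of $Q$.

**Algorithm 2: Traversal of the switching curves**

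For each $Q\in\mathcal Q$ and each arc $\gamma$ of $Q$:

1. For every $Q'\in\mathcal Q$, apply Fact 1 to $(Q,Q')$. Between consecutive critical abscissae, record the sign of $Q'$ on the band directly above $\gamma$.
2. Sort all these abscissae. Visit the resulting open subintervals of the domain of $\gamma$ from left to right, maintaining the split determined by the signs.
3. On each subinterval, query Lemma 2.

Return the pair $(x,y)$ with the smallest estimate.

**Theorem 2 (Polylogarithmic Dependence on Accuracy).** *Algorithm 2 deterministically yields an $\epsilon$-solution of* **P2** *in time $\tilde O(N^2L^4)$.*

*Proof.* *1) Accuracy.* Choose $(x_0,y_0)$ in the open square
$$(x^*,x^*+\delta/\lambda)\times(y^*,y^*+\delta/\lambda)$$
so that no polynomial of $\mathcal Q$ vanishes there and $x_0$ is not critical for any pair. These conditions exclude only a null set. Each surrogate cost of a cut has error at most $2\delta$. By (1), the split $\sigma^0=\sigma(x_0,y_0)$ satisfies
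$$\Phi(\sigma^0)\le J(x_0,y_0)+4N\delta\le J^*+(4N+2)\delta.$$

No polynomial of $\mathcal Q$ vanishes identically on the line $x=x_0$, so that line contains finitely many of their zeros. Move down from $(x_0,y_0)$ to the first zero. It exists because $y\in\mathcal Q$ and $y_0>0$. Since $x_0$ is not critical, this zero lies on an arc.

All signs just above that arc at $x_0$ equal the signs at $(x_0,y_0)$. The algorithm therefore queries $\sigma^0$. By Lemma 2, its output satisfies $J(x,y)\le J^*+O(NH\delta)$, which implies (2).

*2) Complexity.* There are $\tilde O(NL^2)$ arcs. Along one arc, each $Q'$ contributes $\tilde O(1)$ critical abscissae and sign changes, all computed in time $\tilde O(1)$.

A sign change affects one comparison between two cuts of one client. For each cut, store the number of comparisons it loses, and for each client, store the set of cuts with no loss. After all changes at one abscissa have been processed, this set contains exactly the selected cut. Each sign change thus costs $\tilde O(1)$ and causes at most one update in Lemma 2.

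Including initialization and queries, one arc costs $\tilde O(NL^2)$. The total is $\tilde O(N^2L^4)$. ∎

The proof needs no general-position assumption. Curves may coincide or meet in any number at one point.

### C. A Nearly Linear Approximation Scheme

We now minimize over an entire grid column at once. To set the scale, evaluate the surrogate of $J(t,t)$ at $t=2^k$ for $|k|=O(\beta)$. One such $t$ lies between $\max\{x^*,y^*\}$ and twice that value, and it satisfies $J(t,t)\le4J^*$. Adding $2N\delta$ to the smallest estimate gives, in time $\tilde O(NL)$, a rational $U$ with
$$J^*\le U\le5J^*.$$

Put $K=100/\epsilon$, $\Delta=U/(\lambda K)$ and $\Gamma=\{\Delta,2\Delta,\dots,K\Delta\}$. Since $x^*,y^*\le U/\lambda$, rounding them up gives a point $(x^\circ,y^\circ)\in\Gamma^2$. By (1) and monotonicity,
$$J(x^\circ,y^\circ)\le J^*+\epsilon U/50,\qquad\sum_iV_i(x^\circ,y^\circ)\le U.\tag{4}$$

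The surrogates have growing degree, so two of them may cross many times, and Fact 3 does not apply to them directly. We add small offsets that make the surrogate comparisons agree with the true ones on $\Gamma$.

**Lemma 3 (Column Envelope).** *For each client $i$ and each $x\in\Gamma$, one can compute in time $\tilde O(L)$ a piecewise polynomial on $\Gamma$ with $\tilde O(L)$ pieces of degree $O(H)$. It is infinite exactly where $V_i(x,\cdot)$ is. Elsewhere it differs from $V_i(x,\cdot)$ by at most $(2+10K\lceil\log_2L\rceil)\delta$.*

*Proof.* Discard the cuts with $A_{i\ell}(x)=\infty$. For offsets $o_\ell$, put
$$h_\ell(y)=A_{i\ell}(x)+B_{i\ell}(y)+o_\ell.$$
Its surrogate $\tilde h_\ell$ has error at most $2\delta$.

For a set $\mathcal M$ of cuts, we recursively construct offsets in $[0,\,10K\delta\lceil\log_2|\mathcal M|\rceil]$. They ensure that $\min_{\ell\in\mathcal M}h_\ell(y)$ has a unique minimizer at every $y\in\Gamma$ where it is finite. We also output the maximal runs of consecutive grid points with the same minimizer. A singleton needs no offset.

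*1) Number of runs.* The set $\{y:h_\ell(y)<h_{\ell'}(y)\}$ is defined by one fixed formula with exponentiation. Its parameters are the stage coefficients, the duration limits and an additive constant. By Fact 2 it has at most $q$ components, for an absolute constant $q$. The labels of the runs therefore contain no alternation of length $2q+1$. By Fact 3 there are $\tilde O(|\mathcal M|)$ runs, whatever the offsets.

*2) Merging.* Solve the two halves $\mathcal M_1,\mathcal M_2$ recursively. Where only one half is finite, keep its minimizer. Where both are finite, let $\ell_1(y),\ell_2(y)$ be their minimizers and put
$$E(y)=\tilde h_{\ell_1(y)}(y)-\tilde h_{\ell_2(y)}(y).$$
This function has $\tilde O(|\mathcal M|)$ polynomial pieces. Root isolation therefore counts the grid points at which $E$ lies in a given interval in time $\tilde O(|\mathcal M|)$.

Consider the $K+1$ disjoint windows
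$$[(10k-5)\delta,\,(10k+5)\delta),\qquad k=0,\dots,K.$$
Together they contain at most $K$ values of $E$, counted with multiplicity. Repeatedly halve the block of windows, keeping a half that contains fewer values than windows. After $O(\log K)$ counts, an empty window $k$ remains.

Add $10k\delta$ to all offsets in $\mathcal M_2$. This preserves the minimizers within each half. Since $|E(y)-10k\delta|\ge5\delta>4\delta$, the sign of $E(y)-10k\delta$ decides the true comparison, and that comparison is strict. Root isolation now gives the runs for $\mathcal M$.

Each level of the recursion costs $\tilde O(L)$. On each final run, output the pieces of the corresponding $\tilde h_\ell$. ∎

**Algorithm 3: Column search**

For each $x\in\Gamma$:

1. Apply Lemma 3 to every client.
2. Sort the piece endpoints. Scan them while maintaining the sum of the current polynomials and $\lambda(x+y)$.
3. Minimize each finite piece of the sum over its grid points. It suffices to test its ends and the grid neighbors of the real roots of its derivative.

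Return the best point found.

**Theorem 3 (Linear Dependence on $1/\epsilon$).** *Algorithm 3 deterministically yields an $\epsilon$-solution of* **P2** *in time $\tilde O(NL/\epsilon)$.*

*Proof.* Each of the $K$ columns has $\tilde O(NL)$ pieces and costs $\tilde O(NL)$. The algorithm exactly minimizes a function on $\Gamma^2$ that differs negligibly from $J$. Now (4) and $U\le5J^*$ give (2). ∎

### D. Sampling for Large Populations

For large $N$, a sample of clients suffices in each column. A single client may dominate the cost, so we sample in proportion to coarse upper bounds.

Let $v_k=2^kU/N$ for $0\le k\le\lceil\log_2N\rceil+1$. For each phase cost $F$ and each $k$, bisect over $\Gamma$ with the test $\tilde F\le3v_k/4$. Declare that $0$ fails and $(K+1)\Delta$ passes. Bisection finds a passing point $x_k$ whose predecessor fails. Since $F$ is nonincreasing and $\delta\le v_0/4$, every $x\in\Gamma$ satisfies
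$$x\ge x_k\ \Rightarrow\ F(x)\le v_k,\qquad x<x_k\ \Rightarrow\ F(x)>v_k/2.$$

Define the nonincreasing step function $\bar F(x)=\min\{v_k:x_k\le x\}$. Then $\bar F\ge F$ on $\Gamma$. If $F(x)\le U$, the least $v_k\ge2F(x)$ has $x_k\le x$, so
$$\bar F(x)\le4F(x)+U/N.\tag{5}$$
Put
$$\bar V_i(x,y)=\min_\ell[\bar A_{i\ell}(x)+\bar B_{i\ell}(y)],\qquad W(x,y)=\sum_i\bar V_i(x,y).$$

**Algorithm 4: Sampled column search**

For each $x\in\Gamma$, in increasing order:

1. Find the least $y(x)\in\Gamma$ with $W(x,y(x))\le6U$. Skip the column if there is none.
2. Draw $m=\Theta(H/\epsilon^2)$ independent clients $i_1,\dots,i_m$ with probabilities $\pi_i=\bar V_i(x,y(x))/W(x,y(x))$.
3. Using Lemma 3 as in Algorithm 3, minimize over grid points $y\ge y(x)$ the surrogate of
$$\hat J(x,y)=\lambda(x+y)+\frac1m\sum_{k=1}^m\frac{V_{i_k}(x,y)}{\pi_{i_k}}.$$

Return the best point found.

**Theorem 4 (Additive Dependence on Accuracy).** *Algorithm 4 runs in time $\tilde O(NL+L/\epsilon^3)$. Its output is always feasible, and it yields an $\epsilon$-solution of* **P2** *with probability at least $1-\epsilon/(NL)$.*

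*Proof.* *1) Accuracy.* By (4) and (5), $W(x^\circ,y^\circ)\le4U+2U$. The searched region thus contains $(x^\circ,y^\circ)$.

At every searched point, $V_i(x,y)\le\bar V_i(x,y(x))<\infty$, which gives feasibility. It also shows that each term $V_{i_k}(x,y)/\pi_{i_k}$ lies in $[0,6U]$. The mean of this term is $\sum_iV_i(x,y)$. For a suitable constant in $m$, Hoeffding's inequality gives
$$\Pr\big[|\hat J(x,y)-J(x,y)|>\epsilon U/100\big]\le2e^{-2m(\epsilon/600)^2}\le2^{-H}/K^2.$$
By a union bound, all searched points satisfy $|\hat J-J|\le\epsilon U/100$ with probability at least $1-2^{-H}\ge1-\epsilon/(NL)$.

Since $\bar V_i\ge2U/N$, each weight $1/\pi_i$ is at most $3N$. The error from Lemma 3 therefore stays negligible. So does the error from rounding the weighted coefficients to $O(H^2)$ binary places before summing them.

The function minimized is then within $\epsilon U/50$ of $J$. By (4), the output has cost at most $J^*+3\epsilon U/50\le(1+0.3\epsilon)J^*$, which gives (2).

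*2) Complexity.* The functions $\bar F$ have $\tilde O(NL)$ steps in total and take time $\tilde O(NL)$ to build. Since $W$ is nonincreasing in both variables, $y(x)$ is nonincreasing. Start a pointer at $y=K\Delta$. In each column, lower it while $y>\Delta$ and $W(x,y-\Delta)\le6U$.

Maintain a heap of cuts for each client and a sum tree over the values $\bar V_i$. Keep one copy of this structure at $(x,y)$ and another at $(x,y-\Delta)$. Both move monotonically, so each processes every step at most once. Step 1 thus costs $\tilde O(NL+K)$ in total.

The sum tree supplies each sample in time $\tilde O(1)$. Steps 2 and 3 cost $\tilde O(KmL)=\tilde O(L/\epsilon^3)$ in total. ∎

### E. Recovering the Frequencies and Powers

Given a pair satisfying (2), select the cuts $\sigma_i(x,y)$ and solve their inner convex problems to accuracy $\delta$. This adds $O(N\delta)$, so the cost in the rounded instance is at most $(1+\epsilon/2)J^*$.

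For a computing stage of duration $s$, output $f=w/s$. For a transmission, clip $\nu(2^{d/s}-1)$ to the original power interval and output an admissible rational within $2^{-O(H)}$ of the result. By Section IV-B, sufficient precision changes the cost by a factor at most $e^{\epsilon/20}$. The final ratio to the original optimum is at most
$$(1+\epsilon/2)\,e^{\epsilon/20}\,e^{\epsilon/40}\le1+\epsilon.$$
This takes time $\tilde O(NL)$ and completes the proofs of Theorems 2–4.

## VII. Running Time Comparison

| Problem and guarantee | Wei and Chen [1] | This paper |
|---|---|---|
| **P3**, exact | $O(N^2L^2)$ | $O(NL\log(NL))$ |
| **P2**, $1+\epsilon$, deterministic | $O((NL/\epsilon^2)\log(1/\eta))$, bounded ranges | $\tilde O(\min\{N^2L^4,\,NL/\epsilon\})$ |
| **P2**, $1+\epsilon$, randomized | none | $\tilde O(NL+L/\epsilon^3)$ |

For $\epsilon=2^{-k}$, the grid search grows as $4^k$, while Theorem 2 is polynomial in $k$. In particular, Algorithm 2 returns an exactly optimal split whenever every suboptimal split costs more than $(1+2^{-k})J^*$.

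These comparisons are asymptotic, and we report no simulations. We have not optimized the powers of $H$. For constant $\epsilon$ and bounded ranges, the grid search of [1] is already linear in $NL$.

## VIII. Conclusion

We showed that joint model splitting, frequency scaling and power control in SFL can be globally optimized in time polynomial in the input length and $\log(1/\epsilon)$. We also gave two approximation schemes that are nearly linear in $NL$, and a sweep for fixed resources that is optimal when $L$ is polynomial in $N$. Whether the joint problem can be solved in time $\tilde O(NL)$ at every accuracy remains open.
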